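# How Large Must the Pilot Be? Vaccine Allocation and the Inequality of Contacts in a Share-Based SIR Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner allocates a limited number of vaccines on an observed undirected network, using a pilot experiment run elsewhere. As in Ananth (2021), a unit is infected with probability equal to its susceptibility times the share of its neighbors that are currently infected. Susceptibilities depend on treatment and on a covariate with a fixed number $K\ge4$ of values. They are at most $\bar p\le1$, and the pilot records infection times. I ask how large the pilot must be to guarantee a fixed small regret. Up to constants that depend on this tolerance and on $K$, the logarithm of the answer is

$$\min\Big\{\kappa,\ \frac1{1-\bar p},\ \frac{\Lambda}{\log(1+\Lambda)}\Big\},$$

where $\kappa\le\infty$ is the planner's horizon and $\Lambda$ bounds Theil's mean log deviation of the degrees. Thus a bounded pilot suffices on regular networks of any degree, at any horizon. On networks of mean degree at most $D$, with $\kappa=\infty$ and $\bar p=1$, the worst-case pilot size is $D^{\Theta(1/\log\log D)}$. The difficulty comes from the timing of exposures. If the infection probability is replaced by its exponential-hazard counterpart, regret is $O(K/\sqrt n)$ on every network and at every horizon, where $n$ is the pilot size.

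## 1 Introduction

The Ebola vaccine that was rationed in the Democratic Republic of Congo had been tested several years earlier in Guinea. This order of events is typical. Transmission and efficacy are measured in one population, and the measurements guide an allocation in another. Any measurement error then passes through every round of contagion in the second population. A planner who commissions a pilot needs to know how much the error can grow, and which features of the contact network make it grow.

I study this question in the Susceptible-Infected-Recovered (SIR) model of Ananth (2021). Its distinctive feature is that a unit's infection probability is linear in the *share* of its neighbors infected in the current period. I call this the share rule. That paper bounds regret for a fixed finite horizon on a bounded-degree lattice network. It excludes the infinite horizon, identifies dense contact networks as an obstacle, and leaves a lower bound for this model open.

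There is a good reason to expect the share rule to be benign. The expected number of current infections, weighted by degree, never increases from one period to the next. An epidemic that cannot grow would seem unable to magnify errors. I show that it can. On suitable networks, with susceptibilities close to one, the sensitivity of welfare to a single parameter grows exponentially with the horizon.

The main contribution of this paper is to determine when this growth stops. It stops at the *effective horizon*

$$m=\min\Big\{\kappa,\ \frac1{1-\bar p},\ \frac{\Lambda}{\log(1+\Lambda)}\Big\}.$$

The first two terms are the planner's own horizon and the time scale on which a subcritical epidemic fades. The third depends on the network only through a bound $\Lambda$ on the log of mean degree minus the mean of log degree, a standard index of inequality. With finitely many covariate values and a pilot that records infection times, the pilot size needed for a fixed small regret is $e^{\Theta(m)}$ (Corollary 1). Multiplying all degrees by a constant leaves $m$ unchanged. In this model the obstacle to learning is therefore the inequality of contacts rather than their number.

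The upper bound rests on a fact about the epidemic itself. On every undirected network, the expected share of units infected after period $s$ is at most $20\Lambda/(s\log(1+\Lambda))$ (Theorem 1). An infection that travels for a long time must follow links that are rarely traversed in reverse, and an entropy argument shows that the supply of such irreversibility is limited by $\Lambda$. The lower bound builds a network in which early waves of infection erode later ones, so that the epidemic iterates a tent-shaped map (Theorem 3). It applies to every pilot design and every statistical treatment rule.

These are worst-case results. The networks in the lower bound are engineered, and its constants are very poor. The results identify orders of magnitude and do not supply sample sizes for practice.

Section 2 reviews related work. Sections 3 and 4 describe the decision problem and the experiment, and section 5 defines the treatment rule. Section 6 states the results, section 7 illustrates the mechanism behind the lower bound, and section 8 concludes. Proofs are collected in the appendix.

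## 2 Literature Review

The first related literature studies statistical treatment rules. Manski (2004) and Kitagawa, Tetenov (2018) bound regret without spillovers, and Viviano (2025) allows for local network interference. The closest work is Ananth (2021), from which I take the model and the population-level allocation problem. Its revision, Ananth (2026), replaces the lattice by a graphon and treats finite-horizon SIR dynamics as an exposure mapping. Under a richness condition it obtains upper and lower bounds that agree in the pilot size up to logarithms. Kitagawa, Wang (2023) plug estimated parameters into an SIR model with one round of transmission. To my knowledge, none of these papers determines how regret grows with the horizon, or covers an infinite horizon with unrestricted degrees.

My upper bound does not subsume Ananth's. It allows any undirected network, any horizon and any feasible allocation. In exchange it uses the transition model directly and needs finitely many covariate values.

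A second literature concerns the sensitivity of cascades. Kalimeris, Kaplun, Singer (2019) obtain a tight Lipschitz constant for independent cascades that is polynomial in the size of the network. Lemonnier, Scaman, Vayatis (2014) bound the size of a cascade through the spectral radius of its hazard matrix. Independent cascades are monotone in their transmission probabilities, and the share rule is not. Failures of monotonicity in epidemic models are well documented; see Gutfraind (2010) and Chikina, Pegden (2020). Here such a failure is compounded to give exponential sensitivity, and the extent of the compounding is characterized.

Finally, I borrow several tools. The share rule can be simulated by letting each unit call one random neighbor, as in pull rumor spreading (see Doerr, Kostrygin (2023)). Using the entropy increments of a random walk to compare its consecutive steps is an idea I take from Benjamini, Duminil-Copin, Kozma, Yadin (2015). The folding argument is a one-dimensional horseshoe (Smale (1967)), and the final reduction is Le Cam's two-point method (Tsybakov (2009)). Theorem 4 is a short application of the Russo and Mecke formulas (Last, Penrose (2017)), included as a benchmark.

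## 3 Setup

### 3.1 Decision Problem

A *target* consists of $J$ units, an undirected and unweighted contact network $\mathbf A$, covariates $X_j\in\{1,\dots,K\}$, a set of initially infected units (*seeds*), and a budget $B$. The planner observes all of these. Throughout, $K\ge4$ is fixed and no unit is isolated. Write $d_j$ for the degree of unit $j$, and let $P_{jk}=\mathbf A_{jk}/d_j$ be the transition matrix of the random walk on the network.

The planner chooses $\mathbf T\in\{0,1\}^J$ with $\sum_jT_j\le B$. Unit $j$ then has susceptibility

$$a_j=p(X_j)-T_j\,q(X_j),\qquad 0\le q(\cdot)\le p(\cdot)\le\bar p,$$

where $p$ and $q$ are unknown and $\bar p\in(0,1]$ is known.

Let $\tau_j\in\{0,1,\dots,\infty\}$ be the period in which unit $j$ is infected, with $\tau_j=0$ exactly for seeds. Welfare at horizon $\kappa\in\{1,2,\dots,\infty\}$ is the expected share of units that have escaped infection:

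$$W_\kappa(\mathbf T;p,q)=\frac1J\sum_j\mathbf P(\tau_j>\kappa).$$

For $\kappa=\infty$ the event is $\{\tau_j=\infty\}$.

### 3.2 Model of Disease Propagation

A unit is infectious for one period and then recovers or dies. The *exposure* of unit $j$ in period $t$ is $\rho_t(j)=\sum_kP_{jk}1\{\tau_k=t\}$. Note that $\sum_t\rho_t(j)\le1$.

**Assumption 1.** *Share rule.* Given the history $\mathcal F_t$ through period $t$, units move independently, and

$$\mathbf P(\tau_j=t+1\mid\mathcal F_t)=a_j\,\rho_t(j)\,1\{\tau_j>t\}.$$

This is Assumptions 12 and 13 of Ananth (2021). Since $\sum_jd_jP_{jk}=d_k$, the quantity $\sum_jd_j\mathbf P(\tau_j=t)$ is nonincreasing in $t$.

**Running example - two contacts:** A unit with $a_j=1$ has two neighbors. If they fall ill in the same period, the unit is infected for sure. If they fall ill in different periods, it is infected with probability $\frac12+\frac12\cdot\frac12=\frac34$. Delaying the earlier neighbor's infection can therefore raise the unit's risk.

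### 3.3 Inequality of Contacts

**Definition 1.** *Theil index of a network.* The mean log deviation of the degrees (Theil (1967)) is

$$\Lambda(\mathbf A)=\log\Big(\frac1J\sum_jd_j\Big)-\frac1J\sum_j\log d_j .$$

The index is zero exactly for regular networks, and it never exceeds the log of the mean degree. Heavy tails alone do not make it large. For a Pareto distribution with tail index $1.5$ it is about $0.43$.

**Definition 2.** *Effective horizon.* Let $\ell(\Lambda)=\Lambda/\log(1+\Lambda)$, with $\ell(0)=1$ and $\ell(\infty)=\infty$. Define

$$m_\infty=\min\Big\{\ell(\Lambda),\frac1{1-\bar p}\Big\},\qquad m=\min\{\kappa,m_\infty\}.$$

The function $\ell$ is increasing and satisfies $1\le\ell(\Lambda)\le1+\Lambda$.

## 4 Experiment

### 4.1 Assumptions

A *pilot* is a separate population of $n\ge4K$ units with its own network, covariates, seeds and treatments. If any of these are randomized, I condition on them.

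**Assumption 2.** *Pilot data.* The pilot epidemic follows Assumption 1 with the same $(p,q)$ as the target. The planner observes the pilot and all of its infection times.

A *cell* $c$ is one of the $2K$ combinations of covariate and treatment. Write $a(c)$ for its susceptibility. Let $E_c$ be the sum of $\rho_0(i)$ over the pilot units $i$ in cell $c$ that are not seeds. The next assumption is used only for upper bounds.

**Assumption 3.** *Overlap.* For some $\gamma>0$, $E_c\ge\gamma n$ in every cell.

The *paired pilot* contains, for each cell, $\lfloor n/4K\rfloor$ units whose only neighbor is a seed. It satisfies Assumption 3 with $\gamma=1/(8K)$.

### 4.2 Evaluating Performance of Statistical Treatment Rules

A statistical treatment rule maps the pilot data and the target to a feasible, possibly random, allocation $\hat{\mathbf T}$. Its regret is

$$\max_{\mathbf T}W_\kappa(\mathbf T;p,q)-\mathbb E\,W_\kappa(\hat{\mathbf T};p,q).$$

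**Definition 3.** *Minimax regret and required pilot size.* Fix $(\kappa,\bar p,\Lambda)$. The uniform regret of a pilot and a rule is the supremum of regret over all $(p,q)$ and all targets with $\Lambda(\mathbf A)\le\Lambda$. Let $R_n$ be its infimum over rules and over pilots with $n$ units. Define $n^*(\varepsilon)=\inf\{n\ge4K:R_n\le\varepsilon\}$.

## 5 Empirical Welfare Maximization

Let $\hat a(c)$ be the number of units in cell $c$ infected in period 1, divided by $E_c$ and truncated to $[0,\bar p]$. Before truncation this estimator is unbiased, with variance at most $1/E_c$. Under Assumption 3,

$$\mathbb E\max_c|\hat a(c)-a(c)|\le\sqrt{2K/(\gamma n)}. \tag{1}$$

The empirical welfare maximization (EWM) rule maximizes $W_\kappa$ over all feasible allocations, with $\hat a$ in place of $a$. It uses only the first period of the pilot and does not depend on the bound $\Lambda$. I do not address the cost of computing it.

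## 6 Results

Assumptions 1 and 2 are maintained except in Theorem 4. I begin with two lemmas. Define

$$F_t(j)=\mathbf P(t\le\tau_j<\infty),\qquad G_t(j,k)=\mathbf P(t\le\tau_k<\tau_j<\infty).$$

The first lemma says that a unit at risk of late infection must often be preceded by a late-infected neighbor. It also says that the reverse order uses up infection.

**Lemma 1.** *One-step inequalities.* For any susceptibilities in $[0,\bar p]$, any unit $j$ and any $t\ge0$:

(a) $F_{t+1}(j)=a_j\sum_kP_{jk}\,\mathbf P(t\le\tau_k<\tau_j)$. In particular, $F_{t+1}\le\bar p\,PF_t$.

(b) $\sum_kP_{jk}\,G_t(j,k)\ge\frac12F_{t+1}(j)^2$.

(c) If $t\ge1$, then $\sum_kP_{jk}\,G_t(k,j)\le(PF_{t-1})(j)-F_t(j)$.

**Lemma 2.** *Errors at most double each period.* If two vectors of susceptibilities differ by at most $\delta$ in every coordinate, then the corresponding values of $\mathbf P(\tau_j\le s)$ differ by at most $(2^s-1)\delta$.

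The first theorem limits how much of the epidemic can occur late.

**Theorem 1.** *Late infections.* On any target with $\Lambda(\mathbf A)\le\Lambda$, for any susceptibilities in $[0,\bar p]$ and any integer $s\ge1$,

$$\frac1J\sum_j\mathbf P(s<\tau_j<\infty)\le\frac{20\,m_\infty}{s}.$$

The second theorem turns this into a regret bound that does not involve $J$, $B$ or the maximum degree.

**Theorem 2.** *Finite sample bound for EWM.* Under Assumption 3, for every integer $1\le s\le\kappa$, the uniform regret of EWM is at most

$$2^{s+1}\sqrt{\frac{2K}{\gamma n}}+\frac{40\,m_\infty}{s}\,1\{s<\kappa\}.$$

The third theorem shows that the exponential factor cannot be avoided.

**Theorem 3.** *Lower bound.* There are universal constants $c_0>0$ and $C_0\ge2$ with the following property. Let $\eta\in(0,1]$, and let $L\ge1$ be an integer with $C_0L\le\min\{\kappa,1/(1-\bar p)\}$. Then there is a target with

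$$\Lambda(\mathbf A)\le C_0\,\eta L\log(2L),\qquad \log\max_jd_j\le C_0L\log(2L),$$

on which, for every $n$, every pilot with $n$ units and every rule have regret at least

$$c_0\,\eta\,\min\{1,\,2^L/\sqrt n\}$$

for some $(p,q)$.

Together the bounds answer the question in the title. Below, $c$ and $C$ are positive universal constants.

**Corollary 1.** *Required pilot size.* For every $\varepsilon\in(0,c_0)$,

$$c\,m\ \le\ \log n^*(\varepsilon)\ \le\ \frac{C\,m}{\varepsilon}+2\log K .$$

The same bounds hold with $\Lambda=\log D$ if the restriction $\Lambda(\mathbf A)\le\Lambda$ is replaced by a bound $D$ on either the mean degree or the maximum degree. In particular, for $\kappa=\infty$, $\bar p=1$ and fixed $\varepsilon$, the required pilot size is $D^{\Theta(1/\log\log D)}$ as $D\to\infty$.

**Corollary 2.** *Rates.* Let $\bar p=1$.

(a) If the network is unrestricted and $C_0\le\kappa<\infty$, then

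$$c\min\Big\{1,\frac{2^{\kappa/C_0}}{\sqrt n}\Big\}\le R_n\le\frac{8K\,2^\kappa}{\sqrt n}.$$

(b) If $\kappa=\infty$, then

$$c\min\Big\{1,\frac{\Lambda}{\log n\,\log\log n}\Big\}\le R_n\le\min\Big\{1,\frac{CK\,\ell(\Lambda)}{\log n}\Big\}.$$

Consequently, at an infinite horizon and along any sequence of bounds $\Lambda_n$, we have $R_n\to0$ if and only if $\Lambda_n=o(\log n\,\log\log n)$.

The bounds in (b) agree up to constants whenever $\Lambda\ge(\log n)^\beta$ for a fixed $\beta>0$. For fixed $\Lambda>0$ they differ by a factor $\log\log n$. In that case they still show that the minimax rate is logarithmic, although it is parametric at every finite horizon.

The last theorem locates the source of the difficulty. It changes the infection probability only in its second and higher order terms in exposure.

**Theorem 4.** *Exponential-hazard benchmark.* Replace $a_j\rho_t(j)$ in Assumption 1 by $1-e^{-a_j\rho_t(j)}$, in both populations. Then, on every network and for every $\kappa\le\infty$, each unit's probability of infection by period $\kappa$ is 1-Lipschitz in $(a_1,\dots,a_J)\in[0,1]^J$ for the maximum norm. Consequently $R_n\le8eK/\sqrt n$ for all $(\kappa,\bar p,\Lambda)$.

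## 7 Illustration in the Context of the Running Example

Under the benchmark of Theorem 4, the unit in the running example has risk $1-e^{-1}$ whenever its two neighbors fall ill. Under the share rule its risk depends on their timing. This section explains how that dependence is amplified.

A *profile* is a nonnegative sequence $v=(v_t)_{t\ge0}$ with $\|v\|=\sum_t|v_t|\le1$. Let $e_t$ be the profile with all its mass at $t$. A large group of units with susceptibility one and exposure profile $v$ has the share

$$\Psi(v)_t=v_t\prod_{s<t}(1-v_s)$$

infected in period $t+1$. The running example is $\Psi(\frac12,\frac12)=(\frac12,\frac14)$.

Now pass the two waves $(\frac y2,\frac12)$ through $b$ such groups in a row. They emerge as $\big(\frac y2,\frac12(1-\frac y2)^b\big)$, so the early wave is intact and has eroded the late one. For large $b$, the total is substantial when $y$ is tiny, small when $y$ is moderately small, and substantial again when $y$ is large. If this total is then used to erode a third wave, the V shape is turned into a tent.

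To make this precise, set $w=10^{-7}$, $b_1=10^4$ and $b_2=60/w$. Define one *stage* by

$$\Gamma_t(\varphi)=\Psi^{b_2}\Big(w\,\Psi^{b_1}\big(\tfrac12\varphi+\tfrac12e_{t+1}\big)+(1-w)\,e_{t+2}\Big).$$

Call a number *low* if it is at most $10^{-4}$, and *high* if it is at least $\frac12$.

**Lemma 3.** *Folding.*

(a) For all profiles, $\|\Psi(v)-\Psi(v')\|\le2\|v-v'\|$.

(b) Let $\varphi$ be a profile with $\sum_{s\ne t}\varphi_s\le2w$. Then $\sum_{s\ne t+2}\Gamma_t(\varphi)_s\le w$. If $\varphi_t$ is low or high, then $\Gamma_t(\varphi)_{t+2}\le2\cdot10^{-6}$. If $\varphi_t=1/200$, then $\Gamma_t(\varphi)_{t+2}\ge0.8$.

Each stage takes a constant number of periods and halves the distance between parameter values with opposite outcomes. Running $L$ stages requires fresh waves that survive for order $L$ periods. This calls for $1-\bar p$ of order at most $1/L$. It also calls for groups whose contacts lie almost entirely upstream, so group sizes fall by a factor polynomial in $L$ at each step. The resulting Theil index is $O(L\log L)$. Inverting this relation gives the term $\Lambda/\log(1+\Lambda)$ in the effective horizon.

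## 8 Conclusion

Under the share rule, neither an infinite horizon nor a dense network prevents a planner from learning how to allocate vaccines. In the worst case, a very large pilot is needed only when the horizon is long, susceptibilities are close to one and contacts are very unequal. When all three hold, it is needed. Theorem 4 shows that a small change of functional form removes the difficulty entirely, so the choice between the two specifications matters for the design of the pilot.

Several questions remain. I have not closed the $\log\log n$ gap in Corollary 2(b) for fixed $\Lambda$. I do not know whether regret at an infinite horizon decays polynomially on regular networks, uniformly in the degree. Finally, the lower bound is not claimed for networks confined to a lattice of fixed dimension, or for vaccines that are effective in every covariate group.

## Appendix

### Proof of Lemma 1

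**Proof:** (a) By Assumption 1,

$$\mathbf P(\tau_j=s+1)=a_j\sum_kP_{jk}\,\mathbf P(\tau_k=s,\ \tau_j>s).$$

Sum over $s\ge t$.

(b) For $s\ge t$, let $\xi_s=a_j\rho_s(j)1\{\tau_j>s\}$ and $\Xi_s=\xi_t+\dots+\xi_s$. Both are $\mathcal F_s$-measurable, and $\mathbb E\,\Xi_\infty=F_{t+1}(j)$. On the event $\{\tau_j=s+1\}$, the share of neighbors $k$ with $t\le\tau_k<\tau_j$ is $\rho_t(j)+\dots+\rho_s(j)\ge\Xi_s$. Hence

$$\sum_kP_{jk}G_t(j,k)\ge\sum_{s\ge t}\mathbb E\big[1\{\tau_j=s+1\}\,\Xi_s\big]=\mathbb E\sum_{s\ge t}\xi_s\Xi_s\ge\tfrac12\mathbb E\,\Xi_\infty^2\ge\tfrac12F_{t+1}(j)^2.$$

(c) The events $\{t-1\le\tau_k<\tau_j\}$ and $\{t\le\tau_j<\tau_k<\infty\}$ are disjoint subsets of $\{t-1\le\tau_k<\infty\}$. Average their probabilities with weights $P_{jk}$. By (a), the first average is at least $F_t(j)$. ■

### Proof of Lemma 2

**Proof:** In each period $t$, let each unit $j$ draw a uniformly random neighbor $Y_{jt}$ and a uniform variable $U_{jt}$ on $[0,1]$, all independently. Infect a susceptible $j$ in period $t+1$ if $\tau_{Y_{jt}}=t$ and $U_{jt}\le a_j$. This realizes Assumption 1. Use the same draws for the susceptibilities $a$ and $a'$, and define

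$$\beta_s=\max_j\mathbf P\big(\min\{\tau_j,s+1\}\ne\min\{\tau_j',s+1\}\big).$$

Then $\beta_0=0$. If the two truncated times differ, then for some $t\le s-1$ one of the following occurs:

1. $1\{\tau_{Y_{jt}}=t\}\ne1\{\tau'_{Y_{jt}}=t\}$;
2. $\tau_{Y_{jt}}=t$ and $U_{jt}$ lies between $a_j$ and $a_j'$.

The draws in period $t$ are independent of the history through $t$. For any unit $k$, the indicators $1\{\tau_k=t\}$ and $1\{\tau'_k=t\}$ differ for at most two values of $t\le s-1$, and only if $\min\{\tau_k,s\}\ne\min\{\tau'_k,s\}$. Summed over $t$, the first case therefore has probability at most $2\beta_{s-1}$. The second has probability at most $\delta$. Thus $\beta_s\le2\beta_{s-1}+\delta$, which gives $\beta_s\le(2^s-1)\delta$. ■

### Proof of Lemma 3

**Proof:** (a) Consider any sequence with entries in $[0,1]$, and change its entry $v_s$ by $\epsilon$. Coordinate $s$ of $\Psi(v)$ changes by at most $|\epsilon|$, and earlier coordinates do not change. The later coordinates change in total by

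$$|\epsilon|\sum_{t>s}v_t\prod_{t'<t,\ t'\ne s}(1-v_{t'})\le|\epsilon|.$$

Changing the entries one at a time proves (a).

(b) For a profile $v$, write $v_{<t}=\sum_{s<t}v_s$ and $v^{(i)}=\Psi^i(v)$. Every coordinate of $v^{(i)}$ is nonincreasing in $i$. In passing from $v^{(i)}$ to $v^{(i+1)}$, coordinate $t$ is multiplied by a factor that is at least $1-v_{<t}$. For each $s<t$, the factor is at most $1-v^{(i)}_s$. Hence

$$v^{(i)}_t\ge v_t\,(1-i\,v_{<t}),\qquad v^{(i)}_t\le\exp\big(-i\,v^{(i)}_s\big)\quad\text{for } s<t. \tag{2}$$

Let $y=\varphi_t$, $v=\frac12\varphi+\frac12e_{t+1}$ and $z=\Psi^{b_1}(v)$. The coordinates of $v$ other than $t$ and $t+1$ sum to at most $w$. By (2), $z_t\ge\frac y2(1-b_1w)\ge0.49\,y$. There are three cases.

- If $y$ is high, then $z_t\ge0.24$ and $z_{<t}\le10^{-4}$.
- If $y$ is low, then $z_{t+1}\ge\frac12\big(1-b_1(\frac y2+w)\big)\ge0.24$ and $z_{<t+1}\le\frac y2+w\le10^{-4}$.
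- If $y=1/200$, then $z_{t+1}\le e^{-0.49b_1y}=e^{-24.5}$, so $\|z\|\le\frac1{400}+w+e^{-24.5}\le0.003$.

Now apply (2) to $\tilde v=wz+(1-w)e_{t+2}$ with $i=b_2=60/w$. The coordinates of $\tilde v$ other than $t+2$ sum to at most $w$, which proves the first claim.

In the first two cases there is an $s\in\{t,t+1\}$ with

$$\tilde v^{(b_2)}_s\ge0.24\,w\,(1-60\cdot10^{-4})\ge0.23\,w.$$

Hence $\Gamma_t(\varphi)_{t+2}\le e^{-13.8}\le2\cdot10^{-6}$. In the third case, $\Gamma_t(\varphi)_{t+2}\ge(1-w)(1-60\cdot0.003)\ge0.8$. ■

### Proof of Theorem 1

**Proof:** Let $f=\frac1J\sum_jF_{s+1}(j)$ be the quantity to be bounded, and assume $f>0$. Lemma 1(a) gives $f\le\bar p^{\,s}\le1/((1-\bar p)s)$. It remains to show that $f\le20\,\ell(\Lambda)/s$, where I may take $\Lambda=\Lambda(\mathbf A)$.

**Step 1: entropy of the random walk.** Let $Z_0,Z_1,\dots$ be the random walk with transition matrix $P$, started from a uniformly random unit. Let $\nu_i$ be the law of $Z_i$, and let $\pi_j=d_j/\sum_kd_k$. Write $H_i=\mathrm{KL}(\nu_i\,\|\,\pi)$. Then $H_i\ge0$, and $H_0=\Lambda$ by Definition 1.

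The pair $(Z_i,Z_{i+1})$ has law $\nu_i(j)P_{jk}$. The reversed pair $(Z_{i+2},Z_{i+1})$ has law $\nu_{i+1}(k)P_{kj}$. Since $\pi_jP_{jk}=\pi_kP_{kj}$, their likelihood ratio on a link $(j,k)$ is

$$\frac{\nu_i(j)/\pi_j}{\nu_{i+1}(k)/\pi_k}.$$

The divergence of the first law from the second is therefore $H_i-H_{i+1}\ge0$.

The Donsker–Varadhan inequality states that $\mathrm{KL}(Q\|Q')\ge\mathbb E_Qg-\log\mathbb E_{Q'}e^g$ for bounded $g$. Apply it to $g=\lambda\psi$, where $\lambda>0$ and $\psi$ takes values in $[0,1]$. Using $e^{\lambda\psi}\le1+(e^\lambda-1)\psi$, this gives

$$\lambda\,\mathbb E\,\psi(Z_i,Z_{i+1})\le H_i-H_{i+1}+(e^\lambda-1)\,\mathbb E\,\psi(Z_{i+2},Z_{i+1}). \tag{3}$$

**Step 2: a test function.** For $0\le i\le s+1$, let $\mu_i=\mathbb E\,F_{s+1-i}(Z_i)$. By Lemma 1(a),

$$f=\mu_0\le\mu_1\le\dots\le\mu_{s+1}\le1.$$

Fix $0\le i\le s-1$, put $t=s-i\ge1$, and take

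$$\psi(j,k)=\frac{G_t(j,k)}{F_{t+1}(j)+\mu_i}.$$

This lies in $[0,1]$ because $G_t(j,k)\le F_{t+1}(j)$. By Lemma 1(b) and the convexity of $y\mapsto y^2/(y+\mu_i)$,

$$\mathbb E\,\psi(Z_i,Z_{i+1})\ge\frac12\,\mathbb E\,\frac{F_{t+1}(Z_i)^2}{F_{t+1}(Z_i)+\mu_i}\ge\frac{\mu_i}4 .$$

By Lemma 1(c), applied at $Z_{i+1}$,

$$\mathbb E\,\psi(Z_{i+2},Z_{i+1})\le\frac{\mu_{i+2}-\mu_{i+1}}{\mu_i}\le\frac{\mu_{i+2}-\mu_i}{\mu_i}.$$

**Step 3: summation.** I claim that

$$\frac\lambda4\le\frac{H_i-H_{i+1}}f+2(e^\lambda-1)\Big(\frac1{\mu_i}-\frac1{\mu_{i+2}}\Big). \tag{4}$$

If $\mu_{i+2}\le2\mu_i$, substitute Step 2 into (3) and divide by $\mu_i$. Then (4) follows from $\mu_i\ge f$ and $\mu_i^2\ge\mu_i\mu_{i+2}/2$. If $\mu_{i+2}>2\mu_i$, the last term of (4) is at least $(e^\lambda-1)/\mu_i\ge\lambda$, so (4) holds again.

Summing (4) over $i=0,\dots,s-1$ gives

$$\frac{s\lambda}4\le\frac{\Lambda+4(e^\lambda-1)}f.$$

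Take $\lambda=\log(1+\Lambda)$ if $\Lambda>0$, and let $\lambda\downarrow0$ if $\Lambda=0$. In both cases $f\le20\,\ell(\Lambda)/s$. ■

### Proof of Theorem 2

**Proof:** Let $\delta=\max_c|\hat a(c)-a(c)|$ and fix an allocation. By Lemma 2, its values of $W_s$ under $a$ and $\hat a$ differ by at most $2^s\delta$. If $s<\kappa$, Theorem 1 places $W_s-W_\kappa$ in $[0,20m_\infty/s]$ under both $a$ and $\hat a$. Its two values of $W_\kappa$ therefore differ by at most

$$2^s\delta+\frac{20\,m_\infty}s\,1\{s<\kappa\}.$$

This bound is the same for all allocations, so the maximizer under $\hat a$ loses at most twice as much. Take expectations and use (1). ■

### Proof of Theorem 3

**Proof:** Let $b=b_1+b_2$ and $t_i=1+i(b+2)$. Let $r=C_1L^2$, where $C_1$ is a multiple of $1/w$, and set

$$\sigma=2t_L(1-\bar p)+2t_L^2/r.$$

Since $t_L+2\le(b+5)L$, the universal constants $C_1$ and $C_0$ can be chosen so that the hypothesis of the theorem implies

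$$\kappa\ge t_L+2,\qquad 2^{b+2}\sigma\le w. \tag{5}$$

In particular, $\bar p\ge0.99$ and $t_L/r\le w$.

**Step 1: the target.** The *core* is a rooted tree whose vertices are *blocks* of units. Two units of the core are linked exactly when their blocks are adjacent in the tree. A *seed block* consists entirely of seeds, and no other core unit is a seed.

The tree has a spine $V_0,V_1,\dots,V_{Lb},V_{\rm hub}$, in which each block is a child of the next. The block $V_0$ has one child, a seed block. A *chain of length $h$* is a path of blocks $U_0,\dots,U_h$, each a child of the next, in which $U_0$ is a seed block. For each $i=0,\dots,L-1$, attach two chains:

- Make the top of a chain of length $t_i+1$ a second child of $V_{ib+1}$. The two children have weights $\frac12$ and $\frac12$.
- Make the top of a chain of length $t_i+b_1+2$ a second child of $V_{ib+b_1+1}$. The spine child has weight $w$ and the chain has weight $1-w$.

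An only child has weight 1. Every childless block is a seed block within distance $t_L$ of $V_{Lb}$, and every chain has length less than $t_L$.

The root $V_{\rm hub}$ has $N=r^{t_L+1}$ units. A child of weight $\omega$ has $\omega r$ times as many units as its parent. These sizes are integers, and no child is smaller than its parent. So in any non-seed block other than the root, the share of a unit's neighbors that lie in the parent block is at most $1/r$. The core has at most $2r^{t_L+1}N=2N^2$ units.

Set the budget to $B=rN^2$, and add three more groups of units.

- Each hub unit receives $rN$ *pendant* neighbors of degree one. There are $B$ pendant units, and they make up half of each hub unit's neighbors.
- There are $B$ separate linked pairs, each made of a seed and a *reference* unit.
- There are $\lceil4(1-\eta)/\eta\rceil$ separate cliques of $B+1$ units, with no seeds.

Four covariate values are used. Only $\theta\in[10^{-4},2/3]$ and $p_*\in[0,\bar p]$ are left free.

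| Units | $p$ | $q$ |
|---|---|---|
| $V_0$ | $\theta$ | $0$ |
| pendant | $\bar p$ | $\bar p$ |
| reference | $p_*$ | $p_*$ |
| all others | $\bar p$ | $0$ |

Any further covariate values have $p=q=0$.

All degrees lie between $1$ and $B$. At most $4B$ units lie outside the cliques. Hence the cliques, whose units have degree $B$, hold a share at least $1-\eta$ of the population, and $J\le8B/\eta$. It follows that

$$\Lambda(\mathbf A)\le\log B-(1-\eta)\log B=\eta\log B.$$

Since $\log B=(2t_L+3)\log r$, the stated bounds on the network hold after enlarging $C_0$.

A pendant or reference unit can be infected only after its sole neighbor, so it infects no one. Treating any other unit has no effect. The epidemic in the core therefore does not depend on the allocation.

**Step 2: a deterministic approximation.** Let $S$ be the operator that delays a profile by one period. Assign a profile $\varphi^U$ to each block $U$. For a seed block, $\varphi^U=e_0$. For any other block, with susceptibility $a_U$,

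$$\varphi^U_0=0,\qquad\varphi^U_{t+1}=a_U\,\rho^U_t\Big(1-\sum_{s\le t}\varphi^U_s\Big). \tag{6}$$

Equivalently, $\varphi^U=S\Psi(a_U\rho^U)$. For the hub, $\rho^U=\frac12\varphi^{V_{Lb}}$. Otherwise

$$\rho^U=(1-\zeta_U)\,z^U+\zeta_U\,\varphi^{\mathrm{parent}(U)},$$

where $z^U$ is the weighted average of the children's profiles and $\zeta_U\le1/r$ is the parent's share of neighbors. This is a recursion in $t$, so each $\varphi^U_t$ is a polynomial in $\theta$. It includes all infection that flows backward from parents to children. For non-seed blocks other than $V_0$ and the hub,

$$\|a_U\rho^U-z^U\|\le(1-\bar p)+2/r\le\sigma. \tag{7}$$

Consider a chain $U_0,\dots,U_h$. By induction on $i\ge1$, the mass of $\rho^{U_i}$ outside period $i-1$ is at most $i/r$, and so is the mass of $\varphi^{U_i}$ outside period $i$. Hence

$$\varphi^{U_i}_i\ge\bar p\,(1-1/r)(1-i/r)\,\varphi^{U_{i-1}}_{i-1}.$$

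Multiplying these inequalities gives $1-\varphi^{U_h}_h\le t_L(1-\bar p)+t_L^2/r$. Since a profile has mass at most one,

$$\|\varphi^{U_h}-e_h\|\le\sigma. \tag{8}$$

Now follow the spine from $V_{ib}$ to $V_{(i+1)b}$. If the errors in (7) and (8) were zero, the profile $\varphi^{V_{ib}}$ would be mapped to $S^b\Gamma_{t_i}(\varphi^{V_{ib}})$, because $\Psi$ commutes with $S$. By Lemma 3(a), each of the $b$ blocks turns an incoming error $\epsilon$ into an error of at most $2(\epsilon+2\sigma)$. Therefore, by (5),

$$\big\|\varphi^{V_{(i+1)b}}-S^b\,\Gamma_{t_i}(\varphi^{V_{ib}})\big\|\le2^{b+2}\sigma\le w. \tag{9}$$

**Step 3: nearby parameters with opposite outcomes.** Let $y_i(\theta)=\varphi^{V_{ib}}_{t_i}$. The profile of $V_0$ has mass at most $1/r\le2w$ outside period $t_0=1$. Lemma 3(b) and (9) then show by induction that, for every $\theta$, the profile $\varphi^{V_{ib}}$ has mass at most $2w$ outside period $t_i$. They also give

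$$y_i\text{ low or high}\ \Rightarrow\ y_{i+1}\text{ low},\qquad y_i=\tfrac1{200}\ \Rightarrow\ y_{i+1}\text{ high}. \tag{10}$$

I claim that for each $i\le L$ there are two values of $\theta$ within $2^{-i}$ of each other, with $y_i$ low at one and high at the other. For $i=0$ we have $y_0(\theta)=(1-\zeta_{V_0})\theta$, so the values $10^{-4}$ and $2/3$ work.

Given such a pair for $i$, continuity yields a point between them at which $y_i=1/200$. By (10), $y_{i+1}$ is high at that point and low at both members of the pair. Keep the new point and the nearer member. This proves the claim. Denote the final pair by $\theta_{\rm lo}$ and $\theta_{\rm hi}$.

**Step 4: the stochastic epidemic.** Let $\Phi^U_t$ be the realized share of block $U$ infected in period $t$, and let

$$\epsilon_t=\max_U\sum_{s\le t}\mathbb E|\Phi^U_s-\varphi^U_s|.$$

Given $\mathcal F_t$, the mean of $\Phi^U_{t+1}$ is the right side of (6) with $\Phi$ in place of $\varphi$. This includes the hub, because a susceptible hub unit has no infected pendant neighbor. The conditional variance is at most $1/(4N)$. Hence $\epsilon_0=0$ and $\epsilon_{t+1}\le3\epsilon_t+1/(2\sqrt N)$, which gives

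$$\epsilon_{t_L}\le3^{t_L}/\sqrt N\le0.01.$$

Let $u(\theta)$ be the probability that an untreated pendant unit is infected by period $\kappa$.

At $\theta_{\rm hi}$, a hub unit is infected by period $t_L+1$ with probability at least $\frac{\bar p}2\,\mathbb E\,\Phi^{V_{Lb}}_{t_L}\ge0.245\,\bar p$. Since $\kappa\ge t_L+2$, it follows that $u(\theta_{\rm hi})\ge0.245\,\bar p^{\,2}\ge0.24$.

At $\theta_{\rm lo}$, infections after period $t_L$ must also be controlled. For $t\ge1$ we have $F_t\le PF_{t-1}$, and $F_t$ vanishes on seeds. By induction, $F_{t_L+1}(j)$ is at most the probability that the random walk from $j$ avoids the seeds through step $t_L$. Started in $V_{Lb}$, the walk moves to a child block with probability at least $1-1/r$ at each step until it meets a seed. So this probability is at most $t_L/r\le w$.

A unit of $V_{Lb}$ is therefore ever infected with probability at most $10^{-4}+2w+0.01+w$. By Lemma 1(a) with $t=0$, a hub unit is ever infected with at most half that probability. Hence $u(\theta_{\rm lo})\le0.01$, and

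$$u(\theta_{\rm hi})-u(\theta_{\rm lo})\ge\tfrac15,\qquad|\theta_{\rm hi}-\theta_{\rm lo}|\le2^{-L}.$$

**Step 5: regret.** Divide the interval between $\theta_{\rm lo}$ and $\theta_{\rm hi}$ into $M=\lceil200\sqrt n\,2^{-L}\rceil$ equal pieces. Some piece has endpoints $\theta$ and $\theta'$ with

$$|\theta-\theta'|\le\frac1{200\sqrt n},\qquad g:=u(\theta)-u(\theta')\ge\frac1{5M}\ge\frac1{1005}\min\Big\{1,\frac{2^L}{\sqrt n}\Big\}.$$

Under both hypotheses set $p_*=\frac12\big(u(\theta)+u(\theta')\big)$, which is at most $\bar p$.

Take any pilot with $n$ units. The two hypotheses differ only for pilot units with the covariate of $V_0$. For a susceptible unit of this kind with exposure $\rho$, the divergence between the two one-period laws is at most their chi-squared distance. This is at most

$$\frac{(\theta-\theta')^2\rho}{\theta'(1-\theta')}\le2\cdot10^4\,(\theta-\theta')^2\rho .$$

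A unit's exposures sum to at most one. By the chain rule, the divergence between the two laws of the whole pilot history is at most $2\cdot10^4\,n(\theta-\theta')^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

A dose averts $u(\cdot)$ expected infections if given to a pendant unit, $p_*$ if given to a reference unit, and none otherwise. Suppose a rule gives $\hat B\le B$ doses to pendant units. Its welfare loss is at least $(B-\hat B)g/(2J)$ under $\theta$, and at least $\hat Bg/(2J)$ under $\theta'$. The two regrets therefore sum to at least

$$\frac{Bg}{2J}\Big(1+\mathbb E_{\theta'}\frac{\hat B}B-\mathbb E_\theta\frac{\hat B}B\Big)\ge\frac{Bg}{4J}\ge\frac{\eta g}{32}.$$

One of them is at least $\eta g/64$. ■

### Proof of Corollaries 1 and 2

**Proof:** All upper bounds use the paired pilot, for which $\sqrt{2K/(\gamma n)}=4K/\sqrt n$.

*Corollary 1.* Suppose $m<\infty$, and take $s=\min\{\kappa,\lceil80m_\infty/\varepsilon\rceil\}\le81m/\varepsilon$. By Theorem 2, $R_n\le\varepsilon$ once $n\ge256K^24^s/\varepsilon^2$. This is the upper bound.

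For the lower bound, let $L=\lfloor m/C_0\rfloor$. If $L\ge1$, then $2L\le\ell(\Lambda)\le1+\Lambda$, so

$$C_0L\log(2L)\le\ell(\Lambda)\log(1+\Lambda)=\Lambda.$$

Theorem 3 with $\eta=1$ gives $R_n\ge c_0$ for all $n\le4^L$. Since also $n^*(\varepsilon)\ge4K$, we obtain $\log n^*(\varepsilon)\ge\max\{L,1\}\ge m/(2C_0)$. If $m=\infty$, the same argument applies to every $L$, so $n^*(\varepsilon)=\infty$.

Now let $\Lambda=\log D$. Every network with mean degree at most $D$ has $\Lambda(\mathbf A)\le\Lambda$, and the target just used has maximum degree at most $e^\Lambda=D$. This proves the statements about degrees.

*Corollary 2.* For (a), use $s=\kappa$ in Theorem 2, and use $\eta=1$ and $L=\lfloor\kappa/C_0\rfloor$ in Theorem 3.

For (b), use $s=\lfloor\frac14\log_2n\rfloor$ in Theorem 2. If $\Lambda>0$, use $L=\lceil\log_4n\rceil$ and $\eta=\min\{1,\Lambda/(C_0L\log2L)\}$ in Theorem 3. The lower bound shows that $R_n\to0$ requires $\Lambda_n=o(\log n\log\log n)$. Conversely, this condition implies $\ell(\Lambda_n)=o(\log n)$, as one sees by treating $\Lambda_n\le\sqrt{\log n}$ and $\Lambda_n>\sqrt{\log n}$ separately. ■

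### Proof of Theorem 4

**Proof:** The epidemic ends within $J$ periods, so I may take $\kappa$ finite. For each ordered pair $(j,k)$, independently draw a Poisson number of arcs from $j$ to $k$, with mean $a_jP_{jk}$. Call the configuration $\omega$, and let $\tau_j(\omega)$ be the directed distance from $j$ to the seeds. Revealing in period $t$ the arcs that point to units at distance $t$ shows that these distances have the law of the infection times.

Fix a unit $j$ and let $f(a)=\mathbf P(\tau_j\le\kappa)$. Differentiating the Poisson probabilities gives

$$\frac{\partial f}{\partial a_v}=\sum_kP_{vk}\,\mathbf P\big(\tau_j(\omega)>\kappa,\ \tau_j(\omega+(v,k))\le\kappa\big)\ge0 .$$

It suffices to show that these derivatives sum to at most one.

On the event in the display, $\omega$ contains a self-avoiding path $j=v_0,\dots,v_h=v$, for some $h\ge0$, such that $\tau_k(\omega)\le\kappa-h-1$. Bound the indicator of the event by a sum over such paths, counted with multiplicity. For a Poisson variable $Y$ with mean $\lambda$, we have $\mathbb E[Yg(Y)]=\lambda\,\mathbb E\,g(Y+1)$. Applying this to each arc of the path, and using $a\le1$, gives

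$$\sum_v\frac{\partial f}{\partial a_v}\le\sum_{h\ge0}\ \sum_{v_1,\dots,v_h,k}P_{v_0v_1}\cdots P_{v_{h-1}v_h}P_{v_hk}\ \mathbf P\big(\tau_j(\omega')>\kappa,\ \tau_k(\omega')\le\kappa-h-1\big).$$

Here $v_0,\dots,v_h$ are distinct, and $\omega'$ is $\omega$ with one copy of each arc of the path added.

On the last event, $\tau_{v_i}(\omega)\ge\tau_{v_i}(\omega')>\kappa-i$ for all $i\le h$. A shortest path from $k$ to the seeds in $\omega'$ visits only units at distance at most $\kappa-h-1$. It therefore avoids $v_0,\dots,v_h$ and uses no added arc, so $\tau_k(\omega)\le\kappa-h-1$.

Let $Z$ be a random walk from $j$ that is independent of $\omega$. The term indexed by $h$ is at most the probability that $h+1$ is the first index $i$ with $\tau_{Z_i}(\omega)\le\kappa-i$. These events are disjoint, so the sum is at most one.

For the regret bound, use the paired pilot. The infected share in cell $c$ has mean $1-e^{-a(c)}$. Truncate it to $[0,1-e^{-\bar p}]$ and apply the inverse map, which is $e$-Lipschitz on that interval. As in (1), the expected maximum error is at most $4eK/\sqrt n$. The allocation that maximizes estimated welfare loses at most twice the maximum error. ■
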